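# Monotone Evolvability and its Characterization by Discrepancy and Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm in Valiant's model of evolvability is monotone if its hypothesis never becomes worse than the initial one. Feldman showed that, for a fixed distribution and the quadratic loss, every class learnable from statistical queries evolves monotonically. He asked whether this extends to unknown distributions and other losses. We divide the regular convex losses into two groups, according to whether their slope vanishes at the correct label. For each group we determine which classes evolve strictly monotonically over all distributions. If the slope vanishes and hypotheses are deterministic, these are exactly the classes of inverse polynomial discrepancy. If it does not vanish, as in Valiant's original model, a class containing both constants evolves exactly when its corruption bound at error $\delta$ is polynomial in $n$ and $1/\delta$. In this case neither real-valued nor randomized hypotheses help. When selection uses accurate estimates, the answer to Feldman's question is negative in both settings for non-strict monotonicity as well.

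## 1 Introduction

Evolvability [15] is a model of learning by mutation and selection. The learner proposes random variants of its hypothesis, and one of them survives on the basis of its empirical loss. The general simulation theorems for this model [4,5] deliberately pass through worse hypotheses. Monotone evolution forbids this, and strictly monotone evolution demands a noticeable gain in every generation. Feldman [7] proved that monotonicity costs nothing for the quadratic loss and a fixed, efficiently samplable distribution: every class learnable from statistical queries (SQ) evolves monotonically. He left open whether this remains true distribution-independently and for other losses.

In this paper, we characterize distribution-independent strictly monotone evolvability. It is governed by one of two classical measures from communication complexity, and the slope of the loss at the correct label decides which one. Our contributions are the following:

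- For *flat* losses, such as the quadratic loss, and deterministic hypotheses, a class evolves strictly monotonically if and only if its discrepancy is inverse polynomial. For classes closed under negation and accurate selection, the same condition characterizes monotone evolvability (Theorem 1).
- For *steep* losses, such as the linear, logistic and exponential losses, the corruption bound takes the place of discrepancy (Theorem 2). This covers randomized hypotheses and therefore Valiant's original model.
- Under accurate selection, decision lists do not evolve monotonically in the first setting, and conjunctions do not in the second. Unions of polynomially many intervals evolve in both, in polynomial time.

Section 2 fixes the model. Section 3 classifies the losses and reviews earlier work. Flat losses are treated in Section 4 and steep losses in Section 5. Section 6 applies the results to concrete classes, and Section 7 examines the assumptions.

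## 2 Mathematical Framework

Let $X=\{-1,1\}^n$ and let $C$ be a class of functions $f:X\to\{-1,1\}$. A hypothesis $r$ assigns to every $x$ a value in $[-1,1]$. For a *randomized* hypothesis this value is a random variable. Given a loss $\ell:[-1,1]\to[0,1]$, a target $f\in C$ and a distribution $D$, the risk of $r$ is
$$L_{f,D}(r)=E_{x\sim D}[\ell(f(x)r(x))].$$
We drop the subscripts when they are clear. The performance used in the literature is $1-2L$, which only rescales the parameters.

An evolution algorithm consists of a set $R$ of representations of hypotheses and a mutator. For $r\in R$ and an accuracy $0<\epsilon\le 1/2$, the mutator outputs a random $r'\in R$. We use the selection rule SelNB [6,15] with pool size $p$, sample size $s$ and tolerance $0<t\le1$. A generation has three steps:

1. A pool of $p$ independent mutations of the current $r$ is drawn and randomly shuffled.
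2. The risks of $r$ and of all candidates are estimated from $s$ examples, shared or separate. A candidate is *beneficial* if its estimate is at least $t$ below that of $r$. It is *neutral* if the two estimates differ by less than $t$.
3. The first beneficial candidate survives. If there is none, the first neutral candidate survives. If there is neither, the run dies, which counts as a failure.

**Definition 1.** An algorithm *evolves* $C$ if there are $p,s,g,1/t$, polynomial in $n$ and $1/\epsilon$, such that for all $\epsilon$, $f\in C$, $D$ and $r_0\in R$, the run $r_0,r_1,\dots,r_g$ satisfies $L(r_g)\le\epsilon$ with probability at least $1-\epsilon$. Such an algorithm is

- *monotone* [6] if, with probability at least $1-\epsilon$, $L(r_i)\le L(r_0)$ for all $i\le g$;
- *strictly monotone* [8] if, with probability at least $1-\epsilon$, every generation that starts at risk above $\epsilon$ lowers the risk by at least a fixed inverse polynomial.

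As in [6,8], the start $r_0$ is arbitrary and $R$ does not depend on $\epsilon$. We do not limit the running time of the mutator, and return to this point in Section 7. For the non-strict notion only, we assume that the sample is large enough to resolve the tolerance.

**Assumption 1.** The sample size satisfies $s\ge 8t^{-2}\ln(2(p+1)g/\epsilon)$.

By Hoeffding's inequality, a run is then *accurate* with probability at least $1-\epsilon$, meaning that all its estimates err by less than $t/4$. In an accurate run, every candidate whose risk is within $t/2$ of the current risk is neutral.

Strict monotonicity can be described without reference to selection.

**Definition 2.** A mutator is *$\gamma$-improving* at accuracy $\epsilon$ if $\Pr[L(r')\le L(r)-\gamma]\ge\gamma$ for all $r\in R$, $f\in C$ and $D$ with $L(r)>\epsilon$.

The following lemma is essentially Lemma 5 of Kanade et al. [8]; see also [7].

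**Lemma 1.** *$C$ is strictly monotonically evolvable with representations $R$ if and only if some mutator on $R$ is $\gamma$-improving at every accuracy, with $1/\gamma\le\mathrm{poly}(n,1/\epsilon)$. In this case the algorithm can be chosen to be monotone and to satisfy Assumption 1.*

*Proof.* Suppose the first generation gains $a$ with probability at least $1/2$. Then a single mutation gains $a$ with probability at least $1/(2p)$.

Conversely, put $t=\gamma/2$ and $g=\lceil4/\gamma\rceil$. Apply the given mutator with probability $\epsilon/(3g)$ and return $r$ otherwise. For sufficiently large polynomials $p$ and $s$, each of the following fails with probability at most $\epsilon/3$:

- the run is accurate;
- every shuffled pool begins with the current hypothesis;
- every pool drawn at risk above $\epsilon$ contains a mutation with gain at least $\gamma$.

If all three hold, such a mutation is beneficial, and every beneficial candidate gains at least $\gamma/4$. Without a beneficial candidate the hypothesis stays unchanged. ∎

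For lower bounds we compare a real run with a process that ignores the target. Let $r_0\in G\subseteq R$. The *blind run in $G$* draws and shuffles pools as above, for at most $g$ generations. It always moves to the first candidate in $G$, and stops if there is none. Let $Z$ be the list of the at most $pg$ candidates it draws. The law of $Z$ does not depend on $f$ or $D$. We couple a real run to the blind run by using the same shuffled pools as long as both have made the same moves.

**Lemma 2.** *Suppose the real run is accurate and every member of $Z\cap G$ has risk within $t/4$ of $L(r_0)$. Then the two runs agree until the real run dies or selects a candidate outside $G$. In particular, its first survivor outside $G$ belongs to $Z$.*

*Proof.* While the runs agree, all candidates in $G$ are neutral. If the survivor lies in $G$, no candidate was beneficial. The survivor is then the first neutral candidate, and hence the first one in $G$. ∎

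## 3 Related Work

We first introduce our classification of losses and then place the known results within it.

### 3.1 Taxonomy

**Definition 3.** A loss is *regular* if it is convex and differentiable, $\ell(-1)=1$, $\ell(1)=0$, and there is a constant $K\ge1$ such that, with $\lambda=-\ell'$,
$$\lambda(z)\le K,\qquad|\lambda(z)-\lambda(z')|\le K|z-z'|^{1/K},\qquad \ell(z)\ge\frac1K\Big(\frac{1-z}{2}\Big)^K.$$

All losses in this paper are regular. The slope $\lambda$ is nonnegative and nonincreasing, so
$$\lambda(1)(1-z)\le\ell(z)\le\lambda(z)(1-z)\qquad\text{and}\qquad1-\ell(-z)\le K(1-z).\tag{1}$$
There are two groups:

1. A loss is *flat* if $\lambda(1)=0$. Examples are $((1-z)/2)^a$ for every $a>1$ and the normalized Huber loss.
2. A loss is *steep* if $\lambda(1)>0$. Examples are the linear loss $(1-z)/2$ and the logistic and exponential losses, shifted and scaled as in Definition 3. Valiant's original model uses randomized Boolean hypotheses and corresponds to the linear loss.

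### 3.2 Evolvability without Monotonicity

Feldman showed that evolvability with the linear loss equals learnability from correlational statistical queries [4]. With the quadratic loss and other nonlinear losses it equals SQ learnability [5,9]. In particular, decision lists [9] and halfspaces [3] evolve distribution-independently with these losses. With the linear loss not even conjunctions do [6]. These results separate linear from nonlinear losses, which differs from the division above.

### 3.3 Monotone Algorithms

Michael [11] gave a monotone algorithm for decision lists over the uniform distribution. Feldman's theorem for fixed distributions and his question appear in [7]. Kanade et al. [8] formalized strict monotonicity and showed that it implies resistance to drifting targets. In the distribution-independent setting, point functions evolve monotonically with the linear loss [5], and conjunctions do so with the quadratic loss [7].

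The closest work is [6]. It shows that large-margin halfspaces, and classes that embed into them, evolve monotonically for a family of flat losses. The algorithm in Section 4.2 is Feldman's. Our contribution for flat losses is the converse.

### 3.4 Discrepancy and Corruption

Inverse discrepancy equals margin complexity up to a constant factor [10]. Feldman [4] related margin complexity to weak evolvability with the linear loss, and the proof of Theorem 1 adapts his argument to hypotheses that are almost Boolean. Daniely and Feldman [2] derived margin bounds for non-adaptive SQ algorithms by comparing the targets $f$ and $-f$. We use this comparison in Lemma 4. The corruption bound goes back to Yao [16]. We are not aware of an earlier connection between corruption and evolvability.

## 4 Monotone Evolution with Flat Losses

In this section all hypotheses are deterministic.

### 4.1 Preliminaries

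A *rectangle* is a set $T=C'\times A$ with $C'\subseteq C$ and $A\subseteq X$.

**Definition 4.** The *discrepancy* of $C$ is
$$\operatorname{disc}(C)=\min_\mu\max_T\big|E_{(f,x)\sim\mu}[f(x)1_T(f,x)]\big|,$$
where $\mu$ ranges over distributions on $C\times X$ and $T$ over rectangles. A random function $\phi:X\to[-1,1]$ has *advantage* $a$ if $E_\phi|E_D[f\phi]|\ge a$ for all $f\in C$ and all $D$.

The two notions are related by a standard minimax argument.

**Lemma 3.** *There is a random set $A$ such that $1_A$ has advantage $\operatorname{disc}(C)$. If some random function has advantage $a$, then $\operatorname{disc}(C)\ge a/4$.*

*Proof.* Consider the game in which one player chooses $A$, the other chooses $(f,D)$, and the payoff is $|E_D[f1_A]|$. A mixed strategy of the second player induces a distribution $\mu$ on $C\times X$. If $C'\times A$ is the best rectangle for $\mu$, then $A$ has expected payoff at least $\operatorname{disc}(C)$. There are finitely many sets $A$, so the minimax theorem gives the first claim.

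For the second claim, fix $\mu$ and apply the assumption to its conditional distributions given $f$. We obtain a fixed $\phi$ and signs $\sigma_f$ with $E_\mu[\sigma_f\phi(x)f(x)]\ge a$. By linearity we may take $\phi$ to be $\{-1,1\}$-valued. The signs split $C\times X$ into four rectangles, one of which contributes at least $a/4$. ∎

### 4.2 Algorithm

Let $R$ consist of all functions $X\to[-1,1]$. Put $d=\operatorname{disc}(C)$ and $\eta=(\epsilon d/(8K))^K$. The mutator draws $A$ as in Lemma 3 and a uniform sign $\sigma$. It outputs $r+\sigma\eta1_A$, clipped to $[-1,1]$.

**Proposition 1** (cf. [6])**.** *For a flat loss, this mutator is $(\eta\epsilon d/8)$-improving.*

*Proof.* Let $L(r)>\epsilon$. By (1), $E_D[\lambda(fr)]>\epsilon/2$. Apply Lemma 3 to the distribution proportional to $D\cdot\lambda(fr)$. A variable in $[0,1]$ with mean at least $d$ is at least $d/2$ with probability at least $d/2$. Hence, with probability at least $d/4$,
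$$E_D[\lambda(fr)f\sigma1_A]\ge\epsilon d/4.$$
Extend $\ell$ to $\mathbb R$ by keeping its slope constant on either side of $[-1,1]$. Since $\lambda(1)=0$, the extension vanishes on $[1,\infty)$, and clipping does not increase the loss. Therefore
$$L(r')\le L(r)-\eta\epsilon d/4+K\eta^{1+1/K}=L(r)-\eta\epsilon d/8.\qquad∎$$

### 4.3 The Characterization

**Theorem 1.** *For a flat loss, deterministic hypotheses and any class $C$, the following are equivalent:*

*(i) $C$ is strictly monotonically evolvable.*

*(ii) $\operatorname{disc}(C)\ge1/\mathrm{poly}(n)$.*

*If $C$ is closed under negation, they are also equivalent to:*

*(iii) $C$ is monotonically evolvable by an algorithm satisfying Assumption 1.*

A nonlinear loss reveals more than correlations only where hypotheses are far from Boolean. We therefore define the *soft region* of $r$ at accuracy $\epsilon$ as
$$X_r=\{x:\ell(|r(x)|)\ge2\epsilon\}.$$
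The main step shows that $C$ has large discrepancy on the soft region of every representation. We prove it after the theorem.

**Lemma 4.** *Suppose that (i) holds, or that (iii) holds and $C$ is closed under negation. For $\epsilon\le1/12$ there is $\theta\in(0,1]$, with $1/\theta\le\mathrm{poly}(n,1/\epsilon)$, such that the following holds. For every $r\in R$ there is a random function $\phi:X\to[-1,1]$ with*
$$E_\phi|E_D[f\phi]|\ge\theta\,D(X_r)\qquad\text{for all }f\in C\text{ and all }D.$$

*Proof of Theorem 1.* By Proposition 1 and Lemma 1, (ii) implies (i) and (iii). For the converse directions, Lemma 1 allows us to assume Assumption 1 in both cases.

Let $p,g,t$ be the parameters at accuracy $1/12$. Take soft regions and $\theta$ at the second accuracy
$$\epsilon'=\frac1{2K}\Big(\frac t{16K}\Big)^K.$$
Both $\epsilon'$ and $\theta$ are inverse polynomial in $n$. For a hypothesis $r$, put
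$$e_r=\frac{\ell(r)+\ell(-r)}2,\qquad\psi_r=\frac{\ell(r)-\ell(-r)}2,$$
so that $L(r)=E_D[e_r]+E_D[f\psi_r]$. Convexity gives $0\le e_r\le1/2$. Outside $X_r$, Definition 3 gives $1-|r|<t/(8K)$, and then (1) gives $e_r\ge1/2-t/16$. Thus
$$\big|L(r)-\tfrac12\big|\le\frac t{16}+\frac{D(X_r)}2+|E_D[f\psi_r]|.\tag{2}$$

Fix any $r_0\in R$ and consider the blind run in $G=R$. Suppose that $r_0$ and all members of $Z$ satisfy
$$D(X_r)\le t/16\qquad\text{and}\qquad|E_D[f\psi_r]|\le t/32.\tag{3}$$
By (2), all their risks are within $t/8$ of $1/2$. By Lemma 2, an accurate real run then cannot end at risk below $3/8$. However, with probability at least $5/6$ the real run is accurate and ends at risk at most $1/12$. So for every $f$ and $D$, with probability at least $5/6$, one of these $pg+1$ hypotheses violates (3).

Now choose $r$ uniformly among them. Output $\psi_r$ with probability $1/2$, and otherwise the random function that Lemma 4 provides for $r$. This procedure does not depend on $f$ or $D$, and it has advantage
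$$\frac56\cdot\frac1{pg+1}\cdot\frac12\cdot\frac{\theta t}{32}.$$
Lemma 3 yields (ii). ∎

For Lemma 4, we reweight the distribution so that $r$ would be optimal if the labels were fair coin flips. Any improvement over $r$ must then come from a correlation with $f$.

*Proof of Lemma 4.* Our function $\phi$ will vanish outside $X_r$. By homogeneity and continuity in $D$, we may assume that the support of $D$ is exactly $X_r$.

For $r'\in R$ and $y\in\{-1,1\}$, define on $X_r$
$$\Delta_y=\frac{\lambda(-yr)}K\big(\ell(yr')-\ell(yr)\big),\qquad B_{r'}=\frac{\Delta_1+\Delta_{-1}}2,\qquad\phi_{r'}=\frac{\Delta_1-\Delta_{-1}}2.$$
Then $|\phi_{r'}|\le1$. Convexity gives $\Delta_y\ge-y\lambda(r)\lambda(-r)(r'-r)/K$, and summing over $y$ shows $B_{r'}\ge0$.

For $\sigma\in\{-1,1\}$, let
$$N_\sigma=\frac{E_D[\lambda(-\sigma fr)]}K,\qquad D_\sigma=\frac{D\cdot\lambda(-\sigma fr)}{KN_\sigma},\qquad L_\sigma=L_{\sigma f,D_\sigma}.$$
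On $X_r$ we have $\ell(\pm r)\ge2\epsilon$. By (1), we also have $\lambda(\pm r)\ge\lambda(|r|)\ge2\epsilon$ there. Hence $L_\sigma(r)\ge2\epsilon$ and $N_\sigma\ge2\epsilon/K$. Since $\Delta_y=B_{r'}+y\phi_{r'}$,
$$N_\sigma\big(L_\sigma(r')-L_\sigma(r)\big)=E_D[B_{r'}]+\sigma E_D[f\phi_{r'}].\tag{4}$$

*Case (i).* Take the $\gamma$-improving mutator from Lemma 1 and let $r'$ be a random mutation of $r$. With probability at least $\gamma$ it lowers $L_1$ by at least $\gamma$. Then (4) gives $|E_D[f\phi_{r'}]|\ge2\epsilon\gamma/K$. So $\phi=\phi_{r'}$ works with $\theta=2\epsilon\gamma^2/K$.

*Case (iii).* Let $p,g,t$ be the parameters at accuracy $\epsilon$, and put
$$\tau=\frac\epsilon K\min\{t/4,\epsilon\},\qquad G=\{r'\in R:B_{r'}=0\text{ on }X_r\}.$$
The set $G$ contains $r$ and does not depend on $f$ or $D$. Couple the two real runs from $r$, with targets $(f,D_1)$ and $(-f,D_{-1})$, to one blind run in $G$. With probability at least $1-6\epsilon\ge1/2$, both are accurate, are monotone, and end at risk at most $\epsilon$. We claim that on this event some $r'\in Z$ has $|E_D[f\phi_{r'}]|\ge\tau$.

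Suppose not. Call $r'\in Z$ *mild* if $E_D[B_{r'}]\le\tau$. Every member of $Z\cap G$ is mild. By (4), a mild candidate satisfies
$$|L_\sigma(r')-L_\sigma(r)|<\min\{t/4,\epsilon\}\qquad\text{for both }\sigma.$$
So Lemma 2 applies, and mild candidates have risk above $\epsilon$. Each real run must therefore leave $G$. Let $r^\sigma\in Z$ be its first survivor outside $G$. Monotonicity and (4) give
$$E_D[B_{r^\sigma}]+\sigma E_D[f\phi_{r^\sigma}]\le0,\tag{5}$$
so $r^\sigma$ is mild too.

Consider any generation up to and including the one that selects $r^\sigma$. All its mild candidates are neutral, and its survivor is mild. Hence no candidate is beneficial, and the survivor is the first mild candidate in the pool. It follows that $r^\sigma$ is the first mild candidate of the earliest blind pool whose first mild candidate lies outside $G$.

This description does not involve $\sigma$, so $r^1=r^{-1}$. Adding the two inequalities (5) gives $E_D[B_{r^1}]\le0$. Since $B_{r^1}\ge0$ and $D$ has support $X_r$, we get $r^1\in G$, a contradiction.

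This proves the claim. Choose one of the $pg$ positions of $Z$ uniformly. Output $\phi_{r'}$ for the candidate $r'$ in that position, or $0$ if the blind run stopped earlier. This works with $\theta=\tau/(2pg)$. ∎

## 5 Monotone Evolution with Steep Losses

For a steep loss, moving away from a correct Boolean prediction has a cost of first order. A weak correlation is then no longer enough, and a mutation must find a region in which the errors are concentrated. In this section hypotheses may be randomized.

### 5.1 Preliminaries

For a measure $\mu$ on $C\times X$ and a label $y$, let $\mu^y$ be its restriction to the pairs with $f(x)=y$.

**Definition 5.** For $0<\delta<1$, the *corruption bound* $\operatorname{cor}_\delta(C)$ is the least $W$ with the following property. For every label $y$ and every distribution $\mu$ with $\mu^y(C\times X)\ge1/2$, some rectangle $T$ satisfies
$$\mu^y(T)\ge1/W\qquad\text{and}\qquad\mu^{-y}(T)\le\delta\,\mu^y(T).$$

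**Lemma 5.** *Let $W=\operatorname{cor}_\delta(C)$. For each label $y$ there is a random set $A$ such that*
$$E_A\Big[\Big(P(A)-\frac{P'(A)}{2\delta}\Big)_+\Big]\ge\frac1{2W}\tag{6}$$
*for every $f\in C$, every distribution $P$ on $\{f=y\}$, and every measure $P'$ of mass at most one on $\{f=-y\}$.*

*Proof.* We use the minimax theorem as in Lemma 3. A mixture of triples $(f,P,P')$ induces a measure $\mu$ on $C\times X$ in which $\mu^y$ has mass one and $\mu^{-y}$ has mass at most one. Apply Definition 5 to its normalization. We obtain $T=C'\times A$ with $\mu^y(T)\ge1/W$ and $\mu^{-y}(T)\le\delta\mu^y(T)$. The expected payoff of $A$ is at least $\mu^y(T)-\mu^{-y}(T)/(2\delta)\ge1/(2W)$. ∎

The lower bounds compare hypotheses with a fixed Boolean function $h$. Put
$$\kappa=K/\lambda(1)\ge1,\qquad u_r(x)=E[\ell(h(x)r(x))]\in[0,1],$$
where the expectation is over the randomness of $r$. By (1),
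$$1-\kappa u_r(x)\le E[\ell(-h(x)r(x))]\le1.$$
For a finite measure $\nu$ on $X$, write $|\nu|$ for its mass, $\nu(u)$ for the integral of $u$, and $L_{f,\nu}$ for the unnormalized risk. Let $\nu^=$ and $\nu^{\ne}$ be its restrictions to $\{f=h\}$ and $\{f\ne h\}$. Then
$$\nu^=(u_r)-\kappa\nu^{\ne}(u_r)\;\le\;L_{f,\nu}(r)-|\nu^{\ne}|\;\le\;\nu^=(u_r).\tag{7}$$

### 5.2 Algorithm

Let $R$ consist of all deterministic Boolean functions. Their risk is the error probability under every loss. Put $\delta=\epsilon/4$. The mutator draws a uniform label $y$ and a set $A$ satisfying (6), and overwrites $r$ with $y$ on $A$.

**Proposition 2.** *This mutator is $\epsilon/(8W)$-improving.*

*Proof.* If $L(r)>\epsilon$, then $D(f=y,\,r=-y)>\epsilon/2$ for some $y$. Let $P$ be $D$ conditioned on this event, and let $P'$ be $D$ restricted to $\{f=-y\}$. Overwriting with $y$ on $A$ gains at least
$$\frac\epsilon2P(A)-P'(A)=\frac\epsilon2\Big(P(A)-\frac{P'(A)}{2\delta}\Big).$$
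The bracket is at most one. By (6), it is therefore at least $1/(4W)$ with probability at least $1/(4W)$. The label $y$ is drawn with probability $1/2$. ∎

### 5.3 The Characterization

**Theorem 2.** *Let the loss be steep, and let $C$ contain some function together with its negation, for example both constants. The following are equivalent:*

*(i) $C$ is strictly monotonically evolvable with randomized real-valued hypotheses.*

*(ii) $\operatorname{cor}_\delta(C)\le\mathrm{poly}(n,1/\delta)$ for all $\delta$.*

*(iii) $C$ is strictly monotonically evolvable with deterministic Boolean hypotheses.*

*Proof.* By Proposition 2 and Lemma 1, (ii) implies (iii), which trivially implies (i). Assume (i) and fix $\delta$. Put $w=\kappa/\delta$ and $\epsilon=1/(16w)$, and let the mutator be $\gamma$-improving at accuracy $\epsilon$. We show that
$$\operatorname{cor}_\delta(C)\le16\kappa/\gamma^2.\tag{8}$$

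Fix $y$ and $\mu$ as in Definition 5. One of the two complementary functions in $C$, which we call $h$, satisfies $\mu(f(x)=y,\,h(x)=-y)\ge1/4$. Let $X'=\{h=-y\}$. For each $f\in C$, define a measure $\nu_f$ supported on $X'$ by
$$\nu_f(x)=\begin{cases}\mu(f,x),&f(x)=y,\\ w\,\mu(f,x),&f(x)=-y.\end{cases}$$
On $X'$ the condition $f\ne h$ means $f=y$. Thus $\sum_f|\nu_f^{\ne}|\ge1/4$ and $\sum_f|\nu_f|\le w$.

We first choose the start. The algorithm evolves $h$ to accuracy $\gamma\epsilon/(3\kappa)$ over the distribution proportional to $\sum_f\nu_f$. So $R$ contains an $r$ with
$$\sum_f\nu_f(u_r)\le\frac\gamma{48\kappa}.$$

Call $f$ *active* if
$$L_{f,\nu_f}(r)>\epsilon|\nu_f|\qquad\text{and}\qquad\nu_f(u_r)\le\gamma|\nu_f|/2.$$
If the first condition fails, (7) gives $|\nu_f^{\ne}|\le\epsilon|\nu_f|+\kappa\nu_f(u_r)$. If the second fails, then $|\nu_f^{\ne}|\le2\nu_f(u_r)/\gamma$. The inactive functions therefore contribute at most
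$$\frac1{16}+\frac1{48}+\frac2{48}=\frac18$$
to $\sum_f|\nu_f^{\ne}|$. Hence the masses $|\nu_f|$ of the active functions sum to at least $1/8$.

For each active $f$, a random mutation of $r$ lowers $L_{f,\nu_f}$ by at least $\gamma|\nu_f|$ with probability at least $\gamma$. The law of the mutation does not depend on $f$. By averaging, a single $r'$ achieves this gain for a set $C'$ of active functions with $\sum_{f\in C'}|\nu_f|\ge\gamma/8$. For $f\in C'$, (7) gives
$$\gamma|\nu_f|\le L_{f,\nu_f}(r)-L_{f,\nu_f}(r')\le\frac\gamma2|\nu_f|+\kappa\nu_f^{\ne}(u_{r'})-\nu_f^=(u_{r'}).$$
Summing over $C'$, we obtain
$$\sum_{f\in C'}\big(\kappa\nu_f^{\ne}(u_{r'})-\nu_f^=(u_{r'})\big)\ge\frac{\gamma^2}{16}.$$
The left side is linear in $u_{r'}\in[0,1]^{X'}$. So the inequality also holds with some indicator $1_A$, $A\subseteq X'$, in place of $u_{r'}$. For $T=C'\times A$ it reads
$$\mu^y(T)-\frac{\mu^{-y}(T)}\delta\ge\frac{\gamma^2}{16\kappa}.$$
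This gives both conditions of Definition 5 and proves (8). ∎

## 6 Applications

The following classes are all efficiently SQ learnable. The table shows which of them evolve monotonically over all distributions. The positive entries hold for both notions of monotonicity. The negative entries hold for strict monotonicity and, under Assumption 1, for monotonicity.

| Class | Flat loss, deterministic hypotheses | Steep loss, any hypotheses |
|---|---|---|
| Unions of polynomially many intervals | yes | yes |
| Conjunctions | yes | no |
| Decision lists and halfspaces | no | no |

### 6.1 Unions of Intervals

Identify $X$ with $\{1,\dots,2^n\}$. The next result extends Feldman's result for point functions [5].

**Corollary 1.** *The functions that are piecewise constant on at most $k$ intervals evolve strictly monotonically under every loss, with Boolean hypotheses and in time $\mathrm{poly}(n,k,1/\epsilon)$.*

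*Proof.* Two $n$-bit integers can be compared with error probability $\xi$ by a polynomial-time public-coin protocol that exchanges $O(\log(n/\xi))$ bits [12]. So if Alice holds an interval $I$ and Bob holds $x$, they can decide whether $x\in I$ with error $\xi=\delta/(4k)$, using $c=O(\log(nk/\delta))$ bits. Draw the public coins and a uniform transcript in $\{0,1\}^c$. Let $A$ be the set of inputs for which Bob's messages are consistent with this transcript.

Given $f,y,P,P'$ as in Lemma 5, choose an interval $I\subseteq\{f=y\}$ with $P(I)\ge1/k$. For fixed coins, consider the accepting transcripts consistent with $I$. Their sets $A$ partition the accepted inputs. Hence the sum of $P(A)-P'(A)/(2\delta)$ over these transcripts has expectation at least
$$\frac{1-\xi}k-\frac\xi{2\delta}\ge\frac1{2k}.$$
So (6) holds with $W=k2^c$, and Proposition 2 and Lemma 1 apply. A hypothesis is stored as the list of its overwrites, and membership in each $A$ is decidable in polynomial time. ∎

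### 6.2 Conjunctions

Conjunctions have polynomial margin complexity [6], so they evolve under every flat loss by Theorem 1. For steep losses we use Razborov's corruption lemma.

**Lemma 6** (Razborov [13])**.** *Let $n=4m-1$. For $j\in\{0,1\}$, let $\mu_j$ be uniform on the pairs of $m$-subsets of $\{1,\dots,n\}$ that share exactly $j$ elements. There are constants $c_1,c_2\in(0,1)$ such that, for large $n$, every rectangle $T$ satisfies $\mu_1(T)\ge c_1\mu_0(T)-2^{-c_2n}$.*

**Theorem 3.** *For a steep loss, no monotone algorithm satisfying Assumption 1 evolves conjunctions, even with randomized real-valued hypotheses.*

By Lemma 1, this also excludes every strictly monotone algorithm.

*Proof.* Identify $x$ with the set of its negative coordinates. For an $m$-set $S$, the conjunction $f_S$ of the variables in $S$ equals $1$ exactly when $x\cap S=\emptyset$. Let $h\equiv-1$, which is a contradictory conjunction.

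Let $P_S$ and $P'_S$ be the conditional laws of $x$ given $S$ under $\mu_0$ and $\mu_1$. Let $V$ be uniform on $m$-sets, and let $V_S$ be its restriction to the sets that meet $S$. Put
$$w=\kappa/c_1,\qquad\epsilon=\frac1{4(w+2)}\le\frac1{12},\qquad\nu_S=P_S+wP'_S+V_S.$$
Then $\nu_S^{\ne}=P_S$ and $1\le|\nu_S|\le w+2$. For uniform $S$ and any fixed $u:X\to[0,1]$,
$$E_S[\nu_S(u)]\le(w+2)V(u),\qquad E_S\big[(\kappa P_S(u)-wP'_S(u))_+\big]\le w2^{-c_2n}.\tag{9}$$
The first bound holds because $\mu_0$ and $\mu_1$ have uniform marginals. The second is Lemma 6, extended from indicators to $u$ by convexity. Moreover, $V_S(u)\ge V(u)-(3/4)^m$ for every $S$.

Suppose an algorithm as in the statement exists, with parameters $p,g,t$ at accuracy $\epsilon$. Let $\beta=t/(npg)$. Since the algorithm evolves $h$ over $V$, some $r\in R$ has $V(u_r)\le\beta/n$. Consider the blind run from $r$ in
$$G=\{r'\in R:V(u_{r'})\le\beta\}.$$
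Draw $S$ independently of this run, and let the real run have target $f_S$ and distribution $\nu_S/|\nu_S|$. By (9), Markov's inequality and a union bound, the following hold together with probability $1-O(1/n)$:

- $\nu_S(u_r)\le\beta/4$;
- $\kappa\nu_S(u_{r'})\le\epsilon t$ for $r'=r$ and for all $r'\in Z\cap G$;
- $\kappa P_S(u_{r'})-wP'_S(u_{r'})\le\beta/4$ for all $r'\in Z$.

On this event, (7) shows that $r$ and all members of $Z\cap G$ have risk within $\epsilon t$ of $1/|\nu_S|\ge4\epsilon$. These risks therefore exceed $\epsilon$ and lie within $t/4$ of $L(r)$. For $r'\in Z\setminus G$ and large $n$, (7) gives
$$L_{f_S,\nu_S}(r')-L_{f_S,\nu_S}(r)\ge V_S(u_{r'})-\frac\beta2\ge\frac\beta2-\Big(\frac34\Big)^m>0.$$
By Lemma 2, an accurate real run either dies, violates monotonicity, or ends at risk above $\epsilon$. So it is both monotone and successful with probability at most $\epsilon+O(1/n)$. Definition 1 requires probability at least $1-2\epsilon$, a contradiction. ∎

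For the power losses $((1-z)/2)^a$, conjunctions thus evolve strictly monotonically exactly when $a>1$. With the logistic or exponential loss they evolve [5], but not monotonically under Assumption 1.

### 6.3 Decision Lists and Halfspaces

**Corollary 2.** *For every regular loss and deterministic hypotheses, neither decision lists nor halfspaces evolve strictly monotonically. Under Assumption 1 they do not evolve monotonically.*

*Proof.* Every decision list is a halfspace, so it suffices to treat decision lists. They are closed under negation and have margin complexity $2^{\Omega(n^{1/3})}$ [1]; see [2] for this formulation. By [10] their discrepancy is $2^{-\Omega(n^{1/3})}$, so Theorem 1 covers flat losses. They contain all conjunctions, so Theorem 3 covers steep losses. ∎

## 7 Critical Discussion of the Assumptions

*One representation class for all accuracies.* Each lower bound uses the same $R$ at two accuracies, both at least inverse polynomial. The standard definition requires this, and Theorem 1 fails without it.

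**Proposition 3.** *If $R$ may depend on $\epsilon$, then decision lists evolve strictly monotonically with the quadratic loss and deterministic hypotheses.*

*Proof.* Let $\alpha=\epsilon/(12(n+1))$ and $\alpha_k=\alpha(1+k/(n+1))$. A representation consists of a Boolean function $b$ and a subcube $U$ with $k$ fixed coordinates. The empty set counts as $k=n+1$. The hypothesis equals $(1-\alpha_k)b$ on $U$ and $b$ elsewhere. Let $e_{\rm in}$ and $e_{\rm out}$ be the masses of $\{b\ne f\}$ inside and outside $U$. For $\ell(z)=(1-z)^2/4$, the risk is
$$\Psi+D(U)\alpha_k^2/4,\qquad\text{where }\Psi=e_{\rm out}+(1-\alpha_k)e_{\rm in}.$$
The second term lies in $[0,\alpha^2]$. So if the risk exceeds $\epsilon$, then $e=e_{\rm in}+e_{\rm out}\ge\epsilon/2$.

If $e_{\rm in}<e/3$, replace $U$ by $X$. This lowers $\Psi$ by at least $\alpha(e_{\rm out}-e_{\rm in})\ge2\alpha^2$.

Otherwise $U$ is nonempty. As in Rivest's algorithm [14], $f$ is constant on a half of $U$ obtained by fixing one more coordinate, or $U$ is a single point. Overwrite $b$ with the correct label on that half or point, and remove it from $U$. This lowers $\Psi$ by at least $\alpha e_{\rm in}/(n+1)\ge2\alpha^2$.

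There are $O(n)$ mutations of these two forms, and one of them lowers the risk by at least $\alpha^2$. The proof of Lemma 1 applies for each fixed $\epsilon$. ∎

*Randomized hypotheses.* The definition in [6] admits randomized hypotheses. Theorems 2 and 3 cover them for steep losses. They also cover randomized Boolean hypotheses for every loss, since the risk is then that of the linear loss. Theorem 1 does not cover randomized real-valued hypotheses, because the reweighting in Lemma 4 needs a single value $r(x)$ at each point.

*Sample size.* The results on strict monotonicity hold for every sample size. Those on non-strict monotonicity use Assumption 1. We make no claim about monotone algorithms that exploit sampling noise on the scale of the tolerance.

*Running time.* The lower bounds hold for computationally unbounded mutators. The algorithms of Sections 4.2 and 5.2 run in polynomial time whenever their sets $A$ can be sampled efficiently as small circuits, as in Corollary 1. The minimax arguments alone do not provide such samplers.

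## 8 Conclusion

We classified regular convex losses by their slope at the correct label and characterized distribution-independent strictly monotone evolvability for both groups. Flat losses with deterministic hypotheses lead to discrepancy, so Feldman's large-margin algorithm already reaches every class that can be reached. Steep losses lead to corruption, and overwriting a Boolean hypothesis on random sets is then as powerful as any other mutation. In both settings monotonicity excludes natural SQ learnable classes.

Two cases remain open for steep losses. One is a characterization for classes without a complementary pair. The other is whether non-strict monotonicity is more powerful than strict monotonicity, which Theorem 1 rules out for flat losses, accurate selection and classes closed under negation.
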